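# AVERAGED ADAM: AN EXACT BOUND ON STATISTICAL EFFICIENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much statistical efficiency Adam can lose by normalizing its gradients. We keep the decay rates fixed, average the iterates, and compare the asymptotic variance with that of averaged SGD under additive symmetric noise. The infimum of the relative efficiency over all such noise distributions is exactly

$$\left(1-\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2}\right)^2\quad\text{if }\ \frac{\beta_1^2}{\sqrt{\beta_2}}\le1,\qquad\text{and}\qquad 0\quad\text{otherwise.}$$

The supremum is always infinite. With its default settings, Adam therefore wastes less than 0.2% of the data on any such noise, and can gain an arbitrary factor. The ratio $\beta_1^2/\sqrt{\beta_2}$, a technical hypothesis in the original analysis of Adam, is the exact point at which this guarantee collapses. We also show that AdaMax has no comparable guarantee: its worst-case efficiency is below 0.59 at the default settings and tends to zero as $\beta_2\to1$.

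## 1 INTRODUCTION

An optimizer that reads each sample once is also a statistical estimator. For stochastic gradient descent (SGD), averaging the iterates gives the same asymptotic covariance as minimizing the empirical risk (Ruppert, 1988; Polyak & Juditsky, 1992). Kingma & Ba (2015, section 7.2) suggest averaging the iterates of Adam as well. Adam, however, divides by a moving average that never stops fluctuating and that contains the gradients being normalized. Different samples thus receive different weights. This helps when it suppresses outliers, and hurts when it only adds randomness. We ask how much it can hurt.

The question has a classical model. Hodges & Lehmann (1956) showed that the efficiency of the Wilcoxon test relative to the $t$-test can be arbitrarily large, but is never below 0.864. We find the corresponding constant for Adam, for every pair of decay rates. It depends on two numbers:

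$$\kappa=\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2},\qquad \gamma=\frac{\beta_1^2}{\sqrt{\beta_2}}.$$

The first is the overlap between Adam's two averaging windows. The second is the constant in Theorem 4.1 of Kingma & Ba. The worst-case efficiency equals $(1-\kappa)^2$ up to and including $\gamma=1$, and then jumps to zero.

Section 2 sets up the problem and expresses the efficiency through a central limit theorem. Section 3 derives the factor $1-\kappa$, and section 4 states the main result. After discussing earlier work in section 5, we give the extremal distributions in section 6 and treat AdaMax in section 7.

---

**Algorithm 1:** Adam with a decaying stepsize and averaged output. Vector operations act coordinate by coordinate.

**Require:** $\alpha>0$, $\rho\in(1/2,1)$, giving stepsizes $\alpha_t=\alpha t^{-\rho}$
**Require:** $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, $\epsilon>0$, $\theta_0\in\mathbb R^d$
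  $m_0\leftarrow0$, $v_0\leftarrow0$
  **for** $t=1,\dots,T$ **do**
    $g_t\leftarrow\nabla f(\theta_{t-1})+\xi_t$
    $m_t\leftarrow\beta_1m_{t-1}+(1-\beta_1)g_t$, $\quad v_t\leftarrow\beta_2v_{t-1}+(1-\beta_2)g_t^2$
    $\widehat m_t\leftarrow m_t/(1-\beta_1^t)$, $\quad\widehat v_t\leftarrow v_t/(1-\beta_2^t)$
    $\theta_t\leftarrow\theta_{t-1}-\alpha_t\widehat m_t/(\sqrt{\widehat v_t}+\epsilon)$
  **end for**
  **return** $\bar\theta_T=T^{-1}\sum_{t=1}^T\theta_t$

---

## 2 ALGORITHM

We study algorithm 1. The objective $f$ is convex, its Hessian is bounded and Lipschitz, and it has a minimizer $\theta^*$ with $H=\nabla^2f(\theta^*)\succ0$. The noise vectors $(\xi_t)_{t\in\mathbb Z}$ are i.i.d., and $\xi_t$ has the same law as $-\xi_t$. Their covariance $\Sigma$ is finite and has positive diagonal. We assume one of the following:

**(a)** $f$ is strongly convex and $\beta_1^2<\beta_2$;

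**(b)** $\nabla f$ and $\xi_t$ are bounded, with no restriction on the decay rates.

Our benchmark is $H^{-1}\Sigma H^{-1}$, the asymptotic covariance of averaged SGD. Some restriction such as symmetry is needed for the comparison to make sense, since under asymmetric noise Adam can converge to the wrong point (Dereich et al., 2025).

### 2.1 THE EFFICIENCY OF THE UPDATE RULE

Consider one coordinate of the noise, with law $P$ and variance $\sigma^2$. Write the weights of the two moving averages as

$$\mu_k=(1-\beta_1)\beta_1^k,\qquad\lambda_k=(1-\beta_2)\beta_2^k\qquad(k\ge0),$$

so that $\kappa=\sum_k\mu_k\lambda_k\in(0,1)$. With $w(x)=1/(\sqrt x+\epsilon)$, define

$$V_t=\sum_{k\ge0}\lambda_k\xi_{t-k}^2,\qquad w_t=w(V_t),\qquad W_t=\sum_{k\ge0}\mu_kw_{t+k}.$$

Here $V_t$ is the stationary second moment estimate at $\theta^*$, which is positive almost surely. Momentum spreads the sample $\xi_t$ over all later steps, and $W_t$ is the total weight it receives. Let

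$$N=\mathbb E[w_0],\qquad S=\mathbb E[\xi_0^2W_0^2],\qquad A=N-\mathbb E\Big[\frac{w_0^2}{\sqrt{V_0}}\sum_{k\ge0}\mu_k\lambda_k\xi_{-k}^2\Big].\tag{1}$$

We will see that $S$ is the long-run variance of the updates, and that $A>0$ is the slope of the mean update as a function of the true gradient. The *efficiency* of Adam at $P$ is

$$\operatorname{eff}(P)=\sigma^2A^2/S.\tag{2}$$

The following result, proved in the appendix, justifies the name.

**Proposition 2.1.** *Let $P_i$ be the law of the $i$-th noise coordinate. Let $D=\operatorname{diag}(A(P_1),\dots,A(P_d))$ and $\psi_t=\xi_t\odot W_t$. Under (a) or (b), from any starting point,*

$$\sqrt T(\bar\theta_T-\theta^*)\Rightarrow\mathcal N(0,H^{-1}\Gamma H^{-1}),\qquad\Gamma=D^{-1}\,\mathbb E[\psi_0\psi_0^\top]\,D^{-1}.$$

*In particular, $\Gamma_{ii}=\Sigma_{ii}/\operatorname{eff}(P_i)$.*

In one dimension, averaged Adam with $T$ samples is thus asymptotically as accurate as averaged SGD with $\operatorname{eff}(P)\,T$ samples.

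## 3 THE COST OF SELF-NORMALIZATION

The term subtracted in eq. (1) arises because a gradient enlarges its own denominator. To bound it, we compare moving averages with different decay rates. For $c\in[0,1)$ let $X_c=(1-c)\sum_{k\ge0}c^k\xi_{-k}^2$. Substituting $(1-\beta_2)\xi_t^2=V_t-\beta_2V_{t-1}$ gives

$$X_c=(1-\omega)V_0+\omega\,(1-c)\sum_{k\ge1}c^{k-1}V_{-k},\qquad\omega=\frac{c-\beta_2}{1-\beta_2}.\tag{3}$$

**Lemma 3.1.** *If $c\le\beta_2$ and $\phi\ge0$ is nonincreasing on $(0,\infty)$, then $\mathbb E[X_c\,\phi(V_0)]\le\mathbb E[V_0\,\phi(V_0)]$.*

*Proof.* By monotone convergence we may take $\phi$ bounded. The function $\Phi(x)=\int_0^x\phi$ is concave, so $\Phi(V_{-k})-\Phi(V_0)\le\phi(V_0)(V_{-k}-V_0)$. The left side has mean zero by stationarity. Hence $\mathbb E[V_{-k}\phi(V_0)]\ge\mathbb E[V_0\phi(V_0)]$. Now use eq. (3), in which $\omega\le0$. □

The sum in eq. (1) equals $\kappa X_{\beta_1\beta_2}$. Apply the lemma with $\phi(x)=w(x)^2/\sqrt x$, and use $\sqrt{V_0}\,w_0=1-\epsilon w_0$:

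$$A\ \ge\ (1-\kappa)N+\kappa\epsilon\,\mathbb E[w_0^2]\ \ge\ N(1-\kappa+\kappa\epsilon N)\ \ge\ N\Big(1-\frac{\kappa\sigma}{\sigma+\epsilon}\Big).\tag{4}$$

The last step uses $N\ge1/(\sigma+\epsilon)$, which holds because $w$ is convex. Eq. (4) is valid for all decay rates.

A lower bound on the efficiency now follows whenever

$$S\le\sigma^2N^2.\tag{5}$$

This says that Adam's random weights produce no more variance than a constant weight with the same mean. For weights independent of the samples, the opposite inequality would hold.

When $\beta_1\le\beta_2$, eq. (5) has a short proof. Jensen's inequality, Lemma 3.1 and the concavity of $xw(x)^2$ give

$$S\le\mathbb E[X_{\beta_1}w_0^2]\le\mathbb E[V_0w_0^2]\le\sigma^2/(\sigma+\epsilon)^2\le\sigma^2N^2.$$

For larger $\beta_1$, a gradient stays in the numerator after the denominator has forgotten it, and this argument fails. Once $\beta_1^2\ge\beta_2$, the ratio $m_t/\sqrt{v_t}$ is not even uniformly bounded. We will show that eq. (5) nevertheless holds all the way to $\beta_1^4=\beta_2$.

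## 4 EFFICIENCY ANALYSIS

Below, $P$ ranges over the symmetric laws on $\mathbb R$ with variance $\sigma^2=\sigma^2(P)\in(0,\infty)$. The proof is completed in the appendix.

**Theorem 4.1.** *Fix $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\epsilon>0$. If $\gamma\le1$, then*

$$\operatorname{eff}(P)\ge\Big(1-\frac{\kappa\sigma}{\sigma+\epsilon}\Big)^2,$$

*with equality if and only if $P$ is uniform on $\{-\sigma,\sigma\}$. For all decay rates,*

$$\inf_P\operatorname{eff}(P)=\begin{cases}(1-\kappa)^2&\text{if }\gamma\le1,\\0&\text{if }\gamma>1,\end{cases}\qquad\qquad\sup_P\operatorname{eff}(P)=\infty.$$

*The infimum and supremum are unchanged if $P$ is restricted to bounded laws.*

By the last sentence, these extreme values are approached by problems to which Proposition 2.1 applies, whatever the decay rates. Table 1 lists some values.

| $\beta_1$ | $\beta_2$ | $\gamma$ | Worst-case efficiency |
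|---|---|---|---|
| 0.9 | 0.999 | 0.810 | 0.9980 |
| 0.9 | 0.95 | 0.831 | 0.9322 |
| 0 | 0.9 | 0 | 0.8100 |
| 0.99 | 0.97 | 0.995 | 0.9849 |
| 0.99 | 0.95 | 1.006 | 0 |

Table 1: The infimum in Theorem 4.1. The first row is the default setting.

The guarantee does not degrade with the dimension or the conditioning of the problem.

**Corollary 4.2.** *Assume (a) or (b), and $\gamma\le1$. Each coordinate of $\sqrt T\,\nabla f(\bar\theta_T)$ has asymptotic variance at most $(1-\kappa)^{-2}$ times its value $\Sigma_{ii}$ for averaged SGD. If the noise coordinates are independent, then*

$$H^{-1}\Gamma H^{-1}\preceq(1-\kappa)^{-2}H^{-1}\Sigma H^{-1}.$$

Indeed, $\sqrt T\,\nabla f(\bar\theta_T)\Rightarrow\mathcal N(0,\Gamma)$ by the delta method. For independent coordinates, both $\Gamma$ and $\Sigma$ are diagonal.

## 5 RELATED WORK

Our question follows Hodges & Lehmann (1956) and Chernoff & Savage (1958), whose distribution-free efficiency bounds concern procedures that rank the whole sample. We know of no earlier bound of this kind for Adam. The regret theorem in which $\gamma$ first appeared was refuted by Reddi et al. (2018), and much of the later theory uses the stronger condition $\beta_1^2<\beta_2$ (e.g. Zhang et al., 2022). Jin et al. (2026) separate Adam from SGD by a different criterion, the dependence of finite-time bounds on the confidence level.

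**Averaged Adam:** The closest work is Dereich & Jentzen (2026), who prove a central limit theorem for averaged Adam with fixed decay rates. They allow general state-dependent noise and express the covariance through a martingale correction. Their theorem holds on the event of convergence, and assumes $\beta_1^2<\beta_2$, more than two moments and a limit on sparsity. It does not bound the covariance in terms of that of SGD. Proposition 2.1 is a variant for our narrower noise model. We prove it because the threshold $\gamma=1$ lies outside their range.

An & Huo (2026) recover the covariance of SGD when both decay rates tend to one along suitable schedules. They leave open whether fixed rates can do the same. Section 6 shows that the two covariances can differ in either direction, and Theorem 4.1 gives the exact worst case under symmetric noise.

**Sign and clipping methods:** Asymptotic variances are known for SGD with a fixed nonlinearity (Jakovetić et al., 2022; Suvorikova et al., 2026). For continuous symmetric noise, clipping at level $\tau$ has efficiency $\sigma^2\,\mathbb P(|\xi|<\tau)^2/\mathbb E[\min(\xi^2,\tau^2)]$. This tends to zero as the noise concentrates just outside $[-\tau,\tau]$. A fixed clipping level therefore has no positive efficiency guarantee.

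**Techniques:** Xie & Li (2024) rewrite past squared gradients in terms of past second moment estimates, as in eq. (3), to bound Adam's average update when $\beta_1\le\beta_2$. Viewing the update as a Lipschitz function of the gradient history is due to Dereich & Jentzen (2024). The monotonicity of the mean update for symmetric data is studied by Dereich et al. (2025). Our averaging argument follows the pattern of Polyak & Juditsky (1992). The main new tool is the correlation inequality of Lemma 9.2.

## 6 EXAMPLES

Three families of bounded distributions account for the extreme values in Theorem 4.1.

### 6.1 EXAMPLE: RANDOM SIGNS

If $\xi_t=\pm\sigma$, then $V_t=\sigma^2$ and $W_t=N=1/(\sigma+\epsilon)$. Hence $S=\sigma^2N^2$ and $A=N(1-\kappa\sigma N)$, so

$$\operatorname{eff}(P)=\Big(1-\frac{\kappa\sigma}{\sigma+\epsilon}\Big)^2.$$

This tends to $(1-\kappa)^2$ as $\sigma\to\infty$. Here Adam pays for normalization and has no outliers to suppress.

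### 6.2 EXAMPLE: SPARSE NOISE

Fix $\sigma$. Let $|\xi_t|=M$ with probability $\sigma^2/M^2$, and let $\xi_t=0$ otherwise. If $|\xi_0|=M$, then $V_k\ge\lambda_kM^2$. Thus $S\le\sigma^2\overline W^2$, where

$$\overline W=\sum_{k\ge0}\frac{\mu_k}{M\sqrt{\lambda_k}+\epsilon}.$$

By dominated convergence, $\overline W\to0$ as $M\to\infty$. Eq. (4) gives $A\ge(1-\kappa)/(\sigma+\epsilon)$. Therefore $\operatorname{eff}(P)\to\infty$.

### 6.3 EXAMPLE: RUNS OF ZEROS

Suppose that $\gamma>1$. This is exactly the condition under which we can choose $\zeta$ with

$$\beta_2/\beta_1^2<\zeta<\sqrt{\beta_2}.$$

Let $\xi_t=0$ with probability $\zeta$, and let $\xi_t=\pm M$ otherwise. The latest nonzero sample has lag $j$ with probability $(1-\zeta)\zeta^j$. So

$$0<\sigma A\le MN\le\sum_{j\ge0}\frac{(1-\zeta)\zeta^j}{\sqrt{\lambda_j}}.$$

The right side does not depend on $M$, and it is finite because $\zeta<\sqrt{\beta_2}$.

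Now take $M=\epsilon\beta_2^{-k/2}$. On the event $\{\xi_0\ne0,\ \xi_1=\dots=\xi_k=0\}$ we have $V_k\le\beta_2^kM^2=\epsilon^2$, and so $W_0\ge\mu_k/(2\epsilon)$. Therefore

$$S\ge\tfrac14(1-\zeta)(1-\beta_1)^2\Big(\frac{\zeta\beta_1^2}{\beta_2}\Big)^k\longrightarrow\infty,$$

and $\operatorname{eff}(P)\to0$ as $k\to\infty$. Long runs of zeros are too rare to dominate the mean weight, but frequent enough to dominate the variance. This construction needs a large ratio $\sigma/\epsilon$, especially when $\gamma$ is close to one.

## 7 EXTENSIONS

### 7.1 ADAMAX

AdaMax (Kingma & Ba, 2015, algorithm 2) replaces $\sqrt{\widehat v_t}+\epsilon$ by $u_t=\max(\beta_2u_{t-1},|g_t|)$, with $u_0=0$. Rare samples that add little to the variance can control this denominator for long periods. The remaining samples then receive very unequal weights.

**Proposition 7.1.** *Let $d=1$ and $\beta_1,\beta_2\in(0,1)$. Let $M>1$ not be an integer power of $1/\beta_2$. Let the noise be symmetric, with $|\xi_t|=M$ with probability $1-\beta_2$ and $|\xi_t|=1$ otherwise. There is $x_0>0$ such that, for every $f$ as in section 2 with $|f'|\le x_0$, averaged AdaMax satisfies $\sqrt T\,H(\bar\theta_T-\theta^*)\Rightarrow\mathcal N(0,\sigma^2/\operatorname{eff}_\infty)$, where*

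$$0<\operatorname{eff}_\infty\le\Big(\frac{1-\beta_1\beta_2}{1-\beta_1}\Big)^2\,\frac{\big(1+(1-\beta_2)M^2\big)(2-\beta_2+\log M)^2}{\beta_2(2M-1)}.$$

For $(\beta_1,\beta_2)=(0.9,0.999)$ and $M=20$, the bound is below 0.59. On the same problem, Adam has efficiency above 0.998.

For fixed $\beta_1$ and $M$ of order $(1-\beta_2)^{-1/2}$, the bound is $O\big(\sqrt{1-\beta_2}\,\log^2\frac1{1-\beta_2}\big)$. As $\beta_2\to1$, the worst-case efficiency thus tends to one for Adam and to zero for AdaMax.

### 7.2 CHOICE OF MOMENTUM

For fixed $\beta_2$, the overlap $\kappa$ is strictly decreasing in $\beta_1$. By Theorem 4.1, the worst-case efficiency rises from $\beta_2^2$ at $\beta_1=0$ to a unique maximum at $\beta_1=\beta_2^{1/4}$, and is zero afterwards. The minimax choice of momentum is therefore $\gamma=1$.

## 8 CONCLUSION

We have found the exact worst-case efficiency of averaged Adam relative to averaged SGD under additive symmetric noise. For $\gamma\le1$, random signs are least favorable and the efficiency is at least $(1-\kappa)^2$. For $\gamma>1$ there is no positive bound. These results are asymptotic, and they do not cover noise whose law depends on $\theta$. The inequality of Theorem 4.1 needs only a finite variance, but for $\beta_1^2\ge\beta_2$ we have proved the accompanying limit theorem only for bounded gradients.

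## 9 APPENDIX

### 9.1 EFFICIENCY PROOF

**Definition 9.1.** *Let $\mathcal S$ be the class of functions $x\mapsto\int(x+s)^{-1/2}\,\pi(ds)$, where $\pi$ is a finite nonnegative measure on $(0,\infty)$.*

If $p\in\mathcal S$, $a>0$ and $Z\ge0$ is random, then $x\mapsto\mathbb E[p(ax+Z)]$ is again in $\mathcal S$. Moreover $w\in\mathcal S$, because

$$\frac1{\sqrt x+\epsilon}=\int_0^\infty\frac{\epsilon\,ds}{2(s+\epsilon^2)^{3/2}\sqrt{x+s}}.$$

For $x\ne\epsilon^2$ this follows from the antiderivative $\frac{\epsilon}{\epsilon^2-x}\sqrt{\frac{x+s}{s+\epsilon^2}}$, and for $x=\epsilon^2$ by continuity.

**Lemma 9.2.** *If $0\le c\le\sqrt{\beta_2}$ and $p,q\in\mathcal S$, then*

$$\mathbb E[X_c\,p(V_0)\,q(V_0)]\le\sigma^2\,\mathbb E[p(V_0)]\,\mathbb E[q(V_0)].$$

*Proof.* By rescaling, assume $\sigma=1$. Both sides are bilinear in $(p,q)$. By Tonelli's theorem it is therefore enough to treat

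$$p(x)=\sqrt{\frac{1+s}{x+s}},\qquad q(x)=\sqrt{\frac{1+s'}{x+s'}},\qquad s,s'>0.$$

Put $\phi=pq$ and $r=\sqrt{\beta_2}$. On $[0,\infty)$ the functions $p,q,\phi$ are bounded, decreasing and convex, with bounded derivatives. All three equal one at $x=1$. By Jensen's inequality,

$$n_p:=\mathbb E[p(V_0)]-1\ge0,\qquad n_q:=\mathbb E[q(V_0)]-1\ge0.$$

*Step 1: revealing the samples backwards.* Let

$$Z_k=\sum_{j<k}\lambda_j\xi_{-j}^2,\qquad z_k=Z_k+\beta_2^k.$$

Then $V_0=Z_k+\beta_2^kV_{-k}$, where $V_{-k}$ has mean one and is independent of $\xi_0,\dots,\xi_{1-k}$. So $z_k=\mathbb E[V_0\mid\xi_0,\dots,\xi_{1-k}]$ is a martingale with $z_0=1$ and $z_k\to V_0$. It satisfies

$$z_k\ge\beta_2^k,\qquad z_{k+1}\ge\beta_2z_k.\tag{6}$$

For fixed $Z\ge0$, the function $x\mapsto x\,\phi(Z+\beta_2^kx)$ is concave. Indeed, it is a positive multiple of the geometric mean of the nonnegative concave functions $x/(\beta_2^kx+Z+s)$ and $x/(\beta_2^kx+Z+s')$. Jensen's inequality, conditionally on $Z_k$, gives

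$$\mathbb E[V_{-k}\,\phi(V_0)]\le\mathbb E[\phi(z_k)]\qquad(k\ge0).\tag{7}$$

If $c\le\beta_2$, then Lemma 3.1 and eq. (7) with $k=0$ give $\mathbb E[X_c\phi(V_0)]\le1$, which suffices. From now on let $\beta_2<c\le r$. Then $0<\omega\le r/(1+r)$ in eq. (3).

*Step 2: telescoping.* For $F\in\{p,q,\phi\}$ define

$$b_k(F)=F(z_{k+1})-F(z_k)-F'(z_k)(z_{k+1}-z_k)\ge0.$$

By the martingale property, $\mathbb E[b_k(F)]=\mathbb E[F(z_{k+1})]-\mathbb E[F(z_k)]$. Hence

$$\sum_{k\ge0}\mathbb E[b_k(p)]=n_p,\qquad\sum_{k\ge0}\mathbb E[b_k(q)]=n_q.\tag{8}$$

All coefficients in eq. (3) are now nonnegative, so eq. (7) yields

$$\mathbb E[X_c\phi(V_0)]\le1-\omega+\omega(1-c)\sum_{k\ge1}c^{k-1}\mathbb E[\phi(z_k)]=1+\omega\sum_{k\ge0}c^k\,\mathbb E[b_k(\phi)].\tag{9}$$

*Step 3: a product rule.* Let $\delta_p=p(z_{k+1})-p(z_k)$, and define $\delta_q$ likewise. Expanding the product gives

$$b_k(\phi)=q(z_k)\,b_k(p)+p(z_k)\,b_k(q)+\delta_p\delta_q.$$

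Let $\tau=\sqrt{(z_{k+1}+s)/(z_k+s)}$. By eq. (6), $\tau\ge r$. We have $\delta_p=p(z_k)(1-\tau)/\tau$ and

$$b_k(p)=p(z_k)\frac{(\tau-1)^2(\tau+2)}{2\tau}\ge\frac{\tau\,\delta_p^2}{p(z_k)}\ge\frac{r\,\delta_p^2}{p(z_k)}.$$

The same bound holds for $q$. By the inequality of arithmetic and geometric means,

$$|\delta_p\delta_q|\le\frac1{2r}\big(q(z_k)b_k(p)+p(z_k)b_k(q)\big).$$

Eq. (6) also gives $p(z_k),q(z_k)\le r^{-k}$. Therefore

$$\omega c^k\,b_k(\phi)\le\frac r{1+r}\Big(1+\frac1{2r}\Big)\Big(\frac cr\Big)^k\big(b_k(p)+b_k(q)\big)\le b_k(p)+b_k(q).$$

Inserting this in eq. (9) and using eq. (8), we obtain

$$\mathbb E[X_c\phi(V_0)]\le1+n_p+n_q\le(1+n_p)(1+n_q).\qquad\square$$

**Lemma 9.3.** *If $\gamma\le1$, then $S\le\sigma^2N^2$.*

*Proof.* Put $c=\beta_1^2\le\sqrt{\beta_2}$. Expand $S=\sum_{k,l}\mu_k\mu_l\,\mathbb E[\xi_0^2w_kw_l]$, group the terms by $j=|k-l|$, and shift time by $\min(k,l)$. This gives

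$$S=\sum_{j\ge0}\nu_j\,\mathbb E[X_c\,w_0w_j],\qquad\nu_0=\frac{1-\beta_1}{1+\beta_1},\qquad\nu_j=2\nu_0\beta_1^j\quad(j\ge1).$$

The weights $\nu_j$ sum to one. Given $(\xi_t)_{t\le0}$, the conditional mean of $w_j$ is $q_j(V_0)$, where

$$q_j(x)=\mathbb E\Big[w\Big(\beta_2^jx+\sum_{i<j}\lambda_i\xi_{j-i}^2\Big)\Big].$$

We have $q_j\in\mathcal S$ and $\mathbb E[q_j(V_0)]=N$. Lemma 9.2 with $p=w$ and $q=q_j$ bounds each $\mathbb E[X_cw_0w_j]$ by $\sigma^2N^2$. □

**Proof of Theorem 4.1.** For $\gamma\le1$, the inequality follows from eq. (4) and Lemma 9.3. Equality forces $\mathbb E[w_0^2]=N^2$ in eq. (4), so $V_0$ is constant. Since $V_0=\lambda_0\xi_0^2+\beta_2V_{-1}$ has independent summands, $\xi_0^2$ is then constant. Section 6.1 gives the converse and the value of the infimum. Section 6.3 gives the infimum for $\gamma>1$, and section 6.2 gives the supremum. All three examples are bounded. □

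### 9.2 PROOF OF THE LIMIT THEOREM

For a scalar sequence $y=(y_0,y_1,\dots)$ define

$$m(y)=\sum_k\mu_ky_k,\qquad u(y)=\Big(\sum_k\lambda_ky_k^2\Big)^{1/2},\qquad U(y)=\frac{m(y)}{u(y)+\epsilon}.$$

For vector sequences these maps act on each coordinate. Let $Y_t(x)=U(x+\xi_t,x+\xi_{t-1},\dots)$ be the update when the true gradient is frozen at $x$. Let $h(x)=\mathbb E[Y_t(x)]$.

**Lemma 9.4.** *In each coordinate, for all real $x$,*

$$x\,h(x)\ge\frac{\epsilon x^2}{(\sigma+|x|+\epsilon)^2},\qquad|h(x)-Ax|\le\frac{4x^2}{\epsilon^2}.$$

*Proof.* Fix $k$, and condition on $a=|\xi_{-k}|$ and on all the other samples. Let $u_\pm$ be the value of $u(x+\xi_0,x+\xi_{-1},\dots)$ when $\xi_{-k}=\pm a$. Put $w_\pm=1/(u_\pm+\epsilon)$ and $\bar u=(u_++u_-)/2$. Since $u_+^2-u_-^2=4\lambda_kxa$, averaging over the sign gives

$$\frac{(x+a)w_++(x-a)w_-}2=xB_k(x),\qquad B_k(x)=\frac{w_++w_-}2-w_+w_-\frac{\lambda_ka^2}{\bar u}.$$

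Thus $h(x)=x\sum_k\mu_k\mathbb E[B_k(x)]$. By eq. (1), $A=\sum_k\mu_k\mathbb E[B_k(0)]$.

Both $\bar u$ and $\sqrt{V_0}$ are at least $\sqrt{\lambda_k}\,a$. The triangle inequality gives $|u_\pm-\sqrt{V_0}|\le|x|$. Since $(w_++w_-)/2=w_+w_-(\bar u+\epsilon)$, we get

$$B_k(x)\ge\epsilon w_+w_-\ge\epsilon(\sqrt{V_0}+|x|+\epsilon)^{-2}.$$

Jensen's inequality gives the first claim.

The same facts give $|w_\pm-w_0|\le|x|w_0/\epsilon$, and also

$$\lambda_ka^2\Big|\frac1{\bar u}-\frac1{\sqrt{V_0}}\Big|\le|x|,\qquad\frac{\lambda_ka^2}{\sqrt{V_0}}\,|w_+w_--w_0^2|\le\frac{2|x|}{\epsilon^2}.$$

Hence $|B_k(x)-B_k(0)|\le4|x|/\epsilon^2$, which proves the second claim. □

**Proof of Proposition 2.1.** Assume $\theta^*=0$ and $f(0)=0$. Write $x_t=\nabla f(\theta_t)$, $\theta_t=\theta_{t-1}-\alpha_t\Delta_t$ and $\mathcal F_t=\sigma(\xi_s:s\le t)$. Set $\theta_s=\theta_0$ for $s<0$. The positive constants $C$ and $c_0$ do not depend on time and may change between lines.

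*Step 1: freezing the gradient.* On all sequences used below, $|U|\le C$. In case (a) this is the Cauchy–Schwarz inequality, since $\sum_k\mu_k^2/\lambda_k<\infty$. In case (b) the sequences are uniformly bounded. The identity

$$U(y)-U(y')=\frac{m(y)-m(y')+U(y')\,(u(y')-u(y))}{u(y)+\epsilon}$$

then gives, with $\eta=\max(\beta_1,\sqrt{\beta_2})$,

$$|U(y)|\le C,\qquad|U(y)-U(y')|\le C\sum_k\eta^k|y_k-y_k'|.\tag{10}$$

In each coordinate, $\Delta_t$ equals $U(g_t,\dots,g_1,0,\dots)$ times a factor between $\sqrt{1-\beta_2^t}$ and $1/(1-\beta_1^t)$. Hence $|\Delta_t|\le C$, and $|x_s|\le Ct$ for $s\le t$.

Let $\ell_t=\lceil6\log t/\log(1/\eta)\rceil$, $t'=t-\ell_t$ and $\tilde\alpha_t=\alpha_t\log t$. We consider only large $t$, for which $t'\ge t/2$. The omitted terms contribute $O(1)$ to the sums below. Note that $|\theta_s-\theta_{t'}|\le C\tilde\alpha_t$ for $t'\le s\le t$. Put

$$R_t=\sum_{k\ge\ell_t}\eta^k\big(t+|\xi_{t-k}|\big).$$

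For $x\in\{0,x_{t'}\}$, eq. (10) gives

$$|\Delta_t-Y_t(x_{t'})|\le C(\tilde\alpha_t+R_t),\qquad\big|\mathbb E[Y_t(x)\mid\mathcal F_{t'}]-h(x)\big|\le CR_t.\tag{11}$$

For the first bound, compare the two histories entry by entry. For the second, replace $(\xi_s)_{s\le t'}$ in $Y_t$ by an independent copy while keeping $x$ fixed. We also have $\mathbb E[R_t]\le Ct^{-2}$.

*Step 2: mean square convergence.* Let $\varphi=\sqrt{1+f}-1$ in case (a), and $\varphi=f$ in case (b). In both cases $\varphi$ has bounded gradient and Hessian, and

$$c_0\min(|\theta|,|\theta|^2)\le\varphi(\theta)\le C|\theta|^2,\qquad\langle\nabla\varphi(\theta),h(\nabla f(\theta))\rangle\ge c_0\min(1,|\theta|^2).$$

We check the last inequality. In case (a), bounded convergence shows that each coordinate function of $h$ tends to $\pm1$ at $\pm\infty$. With Lemma 9.4, this gives $\langle x,h(x)\rangle\ge c_0\min(|x|,|x|^2)$. The claim follows because $|\nabla f|$ and $\sqrt f$ are both comparable to $|\theta|$. In case (b), Lemma 9.4 gives $\langle x,h(x)\rangle\ge c_0|x|^2$ on the range of $\nabla f$. Convexity and $H\succ0$ give $|\nabla f(\theta)|\ge c_0\min(1,|\theta|)$.

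It follows that $L=e^\varphi$ satisfies

$$|\nabla L|+\|\nabla^2L\|\le CL,\qquad\langle\nabla L,h(\nabla f)\rangle\ge c_0(L-1),\qquad L(\theta)-1\ge c_0|\theta|^2.\tag{12}$$

Write $L_t=L(\theta_t)$. Any $k$ consecutive steps have total length at most $Ck^{1-\rho}$, so $|\log(L_{t-1}/L_{t-k-1})|\le Ck^{1-\rho}$. Since $\xi_{t-k}$ is independent of $\theta_{t-k-1}$,

$$\mathbb E\big[L_{t-1}\,|\xi_{t-k}|\big]\le Ce^{Ck^{1-\rho}}\,\mathbb E[L_{t-1}]\le C\eta^{-k/2}\,\mathbb E[L_{t-1}].$$

As $\eta^{\ell_t/2}\le t^{-3}$, we obtain $\mathbb E[L_{t-1}R_t]\le Ct^{-2}\,\mathbb E[L_{t-1}]$.

Taylor's formula and eqs. (11) and (12) give $|L_{t'}-L_{t-1}|\le C\tilde\alpha_tL_{t-1}$ and

$$L_t\le L_{t-1}-\alpha_t\langle\nabla L(\theta_{t'}),Y_t(x_{t'})\rangle+C\alpha_t(\tilde\alpha_t+R_t)L_{t-1}.$$

Take expectations, conditioning the inner product on $\mathcal F_{t'}$. For $a_t=\mathbb E[L_t]-1$, eqs. (11) and (12) yield

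$$a_t\le(1-c_0\alpha_t)a_{t-1}+C\alpha_t\tilde\alpha_t(1+a_{t-1}).$$

Since $\tilde\alpha_t\to0$ and $\tilde\alpha_{t-1}/\tilde\alpha_t=1+o(\alpha_t)$, induction gives $a_t\le C\tilde\alpha_t$. Therefore

$$\mathbb E|\theta_t|^2\le C\tilde\alpha_t.\tag{13}$$

*Step 3: linearization.* Let $\chi_t=Y_t(x_{t'})-Y_t(0)-h(x_{t'})$. This variable is bounded and $\mathcal F_t$-measurable. Since $h(0)=0$, eqs. (10) and (13) give $\mathbb E|\chi_t|^2\le C\tilde\alpha_t$. Thus $|\mathbb E\langle\chi_s,\chi_t\rangle|\le C\tilde\alpha_t$ for $t'<s\le t$. For $s\le t'$, eq. (11) gives $|\mathbb E\langle\chi_s,\chi_t\rangle|\le Ct^{-2}$. Hence

$$\mathbb E\Big|\sum_{t\le T}\chi_t\Big|^2\le C\sum_{t\le T}\big(t^{-1}+\ell_t\tilde\alpha_t\big)=o(T).$$

Lemma 9.4, the Lipschitz Hessian and eq. (13) give $\mathbb E|h(x_{t'})-DH\theta_t|\le C\tilde\alpha_t$. Since $\rho>1/2$, we have $\sum_{t\le T}\tilde\alpha_t=o(\sqrt T)$. Together with eq. (11), this shows that

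$$\sum_{t=1}^T\Delta_t=\sum_{t=1}^TY_t(0)+T\,DH\bar\theta_T+o(\sqrt T)\quad\text{in }L^1.\tag{14}$$

Summation by parts writes the left side as

$$\frac{\theta_0}{\alpha_1}-\frac{\theta_T}{\alpha_T}+\sum_{t=1}^{T-1}\Big(\frac1{\alpha_{t+1}}-\frac1{\alpha_t}\Big)\theta_t.$$

By eq. (13), its $L^1$ norm is $O(T^{\rho/2}\sqrt{\log T})=o(\sqrt T)$.

*Step 4: the noise term.* We have $Y_t(0)=\sum_k\mu_k\,\xi_{t-k}\odot w_t$ and $\psi_t=\sum_k\mu_k\,\xi_t\odot w_{t+k}$. For each $k$, the two sums over $1\le t\le T$ differ in at most $2k$ terms. So $\sum_{t=1}^T(Y_t(0)-\psi_t)$ is bounded in $L^1$, and eq. (14) becomes

$$\sqrt T\,DH\bar\theta_T=-\frac1{\sqrt T}\sum_{t=1}^T\psi_t+o(1)\quad\text{in }L^1.$$

By symmetry we may write $\xi_t=s_t\xi_t'$, where the $s_t$ are independent fair signs and $(\xi'_t)$ is an independent copy of the noise sequence. The weights $W_t$ do not depend on the signs. Thus $(\psi_t)$ is a martingale difference sequence. It is square integrable, and it is stationary and ergodic because it is a shift-equivariant function of an i.i.d. sequence.

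For any scalar sequence with these properties, the sum of $T$ terms divided by $\sqrt T$ converges in law to a centered normal whose variance is that of one term (Billingsley, 1961). Applying this to each linear functional of $\psi_t$ finishes the proof. □

### 9.3 PROOF FOR ADAMAX

**Proof of Proposition 7.1.** Redefine $u(y)=\sup_k\beta_2^k|y_k|$, $U=m/u$ and $w_t=1/u(\xi_t,\xi_{t-1},\dots)$. Define $W_t$, $N$, $S$, $Y_t$ and $h$ from these as before. If $x_0\le1/2$, every sequence in section 9.2 is bounded by $M+1$ and has $|y_0|\ge1/2$. So eq. (10) still holds.

Let $K$ be the integer with $\beta_2^KM<1<\beta_2^{K-1}M$. Let $J$ be the lag of the latest sample of magnitude $M$ if that lag is below $K$, and let $J=0$ otherwise. The supremum in $u(\xi_0,\xi_{-1},\dots)$ is attained at $J$, and it exceeds every other term by a deterministic positive margin. For small $x_0$ and $|x|\le x_0$ we therefore have

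$$Y_0(x)=\frac{x+\sum_k\mu_k\xi_{-k}}{\beta_2^J\,|x+\xi_{-J}|}.$$

This function has a uniformly bounded second derivative, and $J$ depends only on the magnitudes of the samples. Averaging over the signs gives

$$h(x)=Ax+O(x^2),\qquad A=\mathbb E[w_0(1-\mu_J)]\in(0,N].$$

Decrease $x_0$ so that $xh(x)\ge Ax^2/2$ for $|x|\le x_0$. These two facts replace Lemma 9.4. The proof of Proposition 2.1 in case (b) now applies, and gives the limit theorem with $\operatorname{eff}_\infty=\sigma^2A^2/S\le\sigma^2N^2/S$.

The latest sample of magnitude $M$ has lag $k$ with probability $(1-\beta_2)\beta_2^k$. In that case $w_0=\min(1,\beta_2^{-k}/M)$. Summing over $k$ gives

$$N=\frac{K(1-\beta_2)}M+\beta_2^K\le\frac{2-\beta_2+\log M}M,$$

$$\mathbb E[w_0^2]=\frac{\beta_2(\beta_2^{-K}-1)}{M^2}+\beta_2^K\ge\frac{\beta_2(2M-1)}{M^2}.$$

With probability $\beta_2^k$, independently of $\mathcal F_0$, all of $\xi_1,\dots,\xi_k$ have magnitude one. On that event $w_k\ge w_0$. Hence

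$$\mathbb E[W_0\mid\mathcal F_0]\ge w_0\sum_k\mu_k\beta_2^k=\frac{1-\beta_1}{1-\beta_1\beta_2}\,w_0.$$

Since $|\xi_0|\ge1$, Jensen's inequality gives

$$S\ge\Big(\frac{1-\beta_1}{1-\beta_1\beta_2}\Big)^2\,\mathbb E[w_0^2].$$

Combining these bounds with $\sigma^2\le1+(1-\beta_2)M^2$ proves the proposition. □
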